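# A SHORT PROOF OF AN EXISTENCE THEOREM FOR PARETO OPTIMIZATION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification* (2020). Primary 49J27, 49J45, 90C29.

**1. Introduction.** A control problem with a vector valued cost seldom has a least cost, and one looks instead, after Pareto, for a cost which cannot be improved. Existence theorems for finite dimensional costs were obtained by Olech [10]. Cesari and Suryanarayana announced in [5] a theorem for costs in a reflexive Banach space ordered by a cone with the angle property. Their full account [6] develops properties of cones, weak extrema of sets, and closure and lower closure theorems. For later work we refer to Avgerinos and Papageorgiou [1], where the cost lies in a separable reflexive Banach lattice, and to Balder and Hess [2], where lower closure is derived from extensions of Komlós' theorem.

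Here we prove Theorem 1 of [5], under its original hypotheses, directly from textbook facts. The simplification is that the vector valued integrals never pass to a limit, and no measurable limit of their integrands is constructed. We keep only one real valued majorant and use reflexivity at one point at a time. The angle property then recovers the Bochner integrability of the cost from this majorant. Thus we need no existence theorem for weak extrema and no vector valued Fatou, Komlós, or lower closure theorem. The one measurable selection is written down explicitly.

The separate devices are not new. Minimizing a strictly positive functional is the classical way to find Pareto optima, and a reduction to a scalar Lagrange problem is used for infinite horizon problems in [11]. The combination of Mazur's theorem with Fatou's lemma comes from the scalar theory of Berkovitz [3] and Cesari [4]. Selection by a least parameter is due to McShane and Warfield [9]. Our contribution is their arrangement into a short and complete proof. Our description of [1], [2], [6], [11] rests on their summaries and on [5], not on a line by line comparison.

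**2. The main statement.** Let $Z$ and $B$ be real Banach spaces, with $Z$ reflexive. Let $\Lambda\subset Z$ be a closed convex cone, and let $z<_\Lambda z'$ mean $z'-z\in\Lambda$. We assume the *angle property*: for some nonzero $a\in Z^*$ and some $\epsilon>0$, we have $a\lambda\geqslant\epsilon\|a\|\,\|\lambda\|$ on $\Lambda$. After multiplying $a$ by a positive constant, this reads

$$\|\lambda\|\leqslant a\lambda,\qquad \lambda\in\Lambda. \tag{1}$$

Let $G$, $(Y,d)$, $U$ be metric spaces, the last two $\sigma$-compact, and let $\mu$ be a finite complete measure on $G$. Borel sets are understood to be $\mu$-measurable. This convention, like $a\ne0$, is implicit in [5]. We are given a set $A\subset G\times Y$ with sections $A(t)$, sets $U(t,y)\subset U$ for $(t,y)\in A$, and functions $f:S\to B$, $g:S\to Z$, where

$$S=[(t,y,u)\mid (t,y)\in A,\ u\in U(t,y)].$$

We assume *condition* (C): there are compact sets $K\subset G$, with $\mu(G-K)$ arbitrarily small, such that the parts $A_K$, $S_K$ of $A$, $S$ lying over $K$ are closed, and $f$, $g$ are continuous on $S_K$ for the weak topologies of $B$, $Z$.

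Let $X$ be a topological space and $X_0\subset X$. To each $x\in X_0$ there correspond a Bochner integrable function $Lx\in L_1(G,B)$ and a measurable function $Mx:G\to Y$. Whenever a sequence $x_k\in X_0$ converges to some $x\in X$, we assume that $x\in X_0$ and that, along a subsequence, $Lx_k\to Lx$ weakly in $L_1(G,B)$ and $Mx_k\to Mx$ in measure.

A pair $(x,u)$, with $x\in X_0$ and $u:G\to U$ measurable, is *admissible* if

$$(t,Mx(t),u(t))\in S,\qquad Lx(t)=f(t,Mx(t),u(t))\qquad\text{a.e.},$$

and $g(\cdot,Mx(\cdot),u(\cdot))\in L_1(G,Z)$. Its cost is

$$I[x,u]=\int_G g(t,Mx(t),u(t))\,d\mu .$$

A class $\Omega$ of admissible pairs is *closed* if, whenever $(x_k,u_k)\in\Omega$, $x_k\to x$, and $(x,u)$ is admissible, some pair $(x,\bar u)\in\Omega$ satisfies $I[x,\bar u]<_\Lambda I[x,u]$. The set of first components of the pairs in $\Omega$ is written $\{x\}_\Omega$. A pair $(x,u)\in\Omega$ is a *$\Lambda$-Pareto optimum* if $(x',u')\in\Omega$ and $I[x',u']<_\Lambda I[x,u]$ imply $I[x',u']=I[x,u]$.

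Finally, for $(t,y)\in A$ put

$$Q(t,y)=[(g(t,y,u)+\lambda,\ f(t,y,u))\mid u\in U(t,y),\ \lambda\in\Lambda]\subset Z\times B.$$

*Property* (Q) holds at $t$ if, for every $y\in A(t)$,

$$Q(t,y)=\bigcap_{\delta>0}\operatorname{cl}\operatorname{co}\bigcup\,[Q(t,y')\mid y'\in A(t),\ d(y',y)\leqslant\delta]. \tag{2}$$

THEOREM 1 (Cesari and Suryanarayana). *In the setting of this section, suppose that $\Omega$ is a nonempty closed class, that $\{x\}_\Omega$ is relatively sequentially compact in $X$, and that property* (Q) *holds at almost every $t$. Suppose also that some $\varphi\in L_1(G,Z)$ satisfies $\varphi(t)<_\Lambda g(t,y,u)$ on $S$. Then $\Omega$ contains a $\Lambda$-Pareto optimum. In fact, $aI$ attains its minimum on $\Omega$, and every minimizing pair is such an optimum.*

Besides elementary integration theory, we use four standard facts. The first three are in [7] and the last is in [8].

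- A closed convex subset of a Banach space is weakly closed (Mazur).
- A bounded sequence in a reflexive space has a weakly convergent subsequence.
- A weakly measurable function with separable range is strongly measurable (Pettis).
- Every nonempty compact metric space is a continuous image of the Cantor set.

**3. Proof of Theorem 1.** Suppose that $(x,u)$ minimizes $aI$ on $\Omega$, and that $\lambda=I[x,u]-I[x',u']\in\Lambda$ for some $(x',u')\in\Omega$. Then $\|\lambda\|\leqslant a\lambda\leqslant0$ by (1). So it suffices to show that $J=\inf_\Omega aI$ is attained. This number is finite, since $ag\geqslant a\varphi$.

Fix compact sets $K_i$ as in (C) whose union $G_0$ has full measure. Then $G_0$ is separable, and $A(t)$ is closed for $t\in G_0$.

(a) *A scalar majorant.* Take $(x_k,u_k)\in\Omega$ with $aI[x_k,u_k]\to J$. Passing to subsequences, we may suppose that

$$x_k\to x\in X_0,\qquad Lx_k\to\xi=Lx\ \text{ weakly},\qquad Mx_k\to y=Mx\ \text{ a.e.}$$

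Write $g_k(t)=g(t,Mx_k(t),u_k(t))$. By Mazur's theorem in $L_1(G,B)$, for each $n$ there is a finite convex combination $(\eta_n,\xi_n)$ of the pairs $(g_k,Lx_k)$, $k\geqslant n$, with $\|\xi_n-\xi\|_{L_1}\leqslant2^{-n}$. Then $\xi_n\to\xi$ a.e., $\eta_n-\varphi\in\Lambda$ a.e., and $\int_G a\eta_n\,d\mu\to J$. Put

$$h(t)=\liminf_{n\to\infty} a\eta_n(t).$$

Since $a\eta_n\geqslant a\varphi$ a.e., Fatou's lemma shows that $h$ is integrable and $\int_G h\,d\mu\leqslant J$.

Choose $T\subset G_0$ of full measure on which $h$ is finite, $\xi$ has separable range, and property (Q) and all the preceding a.e. relations hold, including those in the admissibility of each $(x_k,u_k)$.

(b) *A control value at each point.* Fix $t\in T$. Since $A(t)$ is closed, $y(t)\in A(t)$. Along a subsequence depending on $t$, we have $a\eta_n(t)\to h(t)$. By (1),

$$\|\eta_n(t)-\varphi(t)\|\leqslant a\eta_n(t)-a\varphi(t),$$

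so this subsequence of $\eta_n(t)$ is bounded. A further subsequence converges weakly to some $z\in Z$, and $az=h(t)$.

Now $(g_k(t),Lx_k(t))\in Q(t,Mx_k(t))$ and $Mx_k(t)\to y(t)$. Hence each of the closed convex sets on the right of (2), taken at $y(t)$, contains $(\eta_n(t),\xi_n(t))$ for all large $n$. Being weakly closed, it contains $(z,\xi(t))$. Thus $(z,\xi(t))\in Q(t,y(t))$. As $a\geqslant0$ on $\Lambda$, there is $v\in U(t,y(t))$ with

$$f(t,y(t),v)=\xi(t),\qquad ag(t,y(t),v)\leqslant h(t). \tag{3}$$

The point $z$ plays no further part, so its dependence on $t$ is immaterial.

(c) *A measurable choice.* Each $S_{K_i}$ is closed in the $\sigma$-compact space $K_i\times Y\times U$. So the part of $S$ over $G_0$ is a countable union of compact metric sets, on each of which $f$ and $g$ are weakly continuous. Map Cantor sets lying in $[0,1],[2,3],\dots$ continuously onto these sets. This gives a closed set $P\subset[0,\infty)$ and a continuous map $p=(p_1,p_2,p_3)$ of $P$ onto the part of $S$ over $G_0$, with $f\circ p$ and $g\circ p$ weakly continuous.

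For $t\in T$, the numbers $s\in P$ such that

$$p_1(s)=t,\qquad p_2(s)=y(t),\qquad f(p(s))=\xi(t),\qquad ag(p(s))\leqslant h(t)$$

form a closed set, which is nonempty by (3). Let $s(t)$ be its least element. For real $c$, we have $s(t)\leqslant c$ exactly when $(t,y(t),\xi(t),h(t))$ belongs to

$$D_c=[(p_1(s),p_2(s),f(p(s)),r)\mid s\in P,\ s\leqslant c,\ r\geqslant ag(p(s))].$$

The set $D_c$ is closed in $G\times Y\times B\times\mathbb R$. Indeed, given a convergent sequence of its points, a subsequence of their parameters converges in the compact set $P\cap[0,c]$, and the continuity properties above show that the limit is in $D_c$.

The map $t\mapsto(t,y(t),\xi(t),h(t))$ is measurable on $T$, because its components are measurable and have separable ranges. Therefore $s(t)$ is measurable, and so is $u(t)=p_3(s(t))$. Put $u=u_1$ on the null set $G-T$. For $t\in T$ we have $(t,y(t),u(t))=p(s(t))\in S$, and $v=u(t)$ satisfies (3).

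(d) *Conclusion.* On $T$, the function $\gamma(t)=g(t,y(t),u(t))=g(p(s(t)))$ is weakly measurable. Let $P_0$ be countable and dense in $P$. The closed linear span of $g(p(P_0))$ is separable and weakly closed, so it contains all values of $\gamma$. By Pettis' theorem, $\gamma$ is strongly measurable. By (1) and (3),

$$\|\gamma-\varphi\|\leqslant a\gamma-a\varphi\leqslant h-a\varphi\qquad\text{a.e.},$$

so $\gamma\in L_1(G,Z)$. Thus $(x,u)$ is admissible. Since $\Omega$ is closed, it contains a pair $(x,\bar u)$ with

$$J\leqslant aI[x,\bar u]\leqslant aI[x,u]\leqslant\int_G h\,d\mu\leqslant J .$$

This proves the theorem. ∎

REMARK 1. The closedness of the sets $A_K$ served only to make almost every $A(t)$ closed. The compactness of $\{x\}_\Omega$ served only to obtain one minimizing sequence for $aI$ with $x_k$ convergent. The theorem holds under these weaker assumptions.

REMARK 2. Vector valued lower closure is bypassed here, not reproved. For example, let $G=[0,1]$ with Lebesgue measure, let $X$, $Y$ be single points, and let $B=\{0\}$, $U(t,y)=U=[-1,1]$, $g=(1+u,1-u)$. Take for $\Lambda$ the positive quadrant, with $a=(1,1)$. The sequence $u_k=0$ is minimizing, $h=2$, and every $v\in U$ satisfies (3). Step (c) may therefore return $u=1$. Its cost $(2,0)$ is Pareto optimal but is not comparable with $\lim I[x_k,u_k]=(1,1)$.

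**4. A special case.** Remark 1 also yields the corollary of [5] on ordinary differential equations. Let $A(t)\subset\mathbb R^n$ and $U(t)\subset\mathbb R^m$ be closed for $0\leqslant t\leqslant1$, and suppose that $S=[(t,x,u)\mid 0\leqslant t\leqslant 1,\ x\in A(t),\ u\in U(t)]$ is closed. Let $f:S\to\mathbb R^n$ and $g=(g_1,\dots,g_N):S\to\mathbb R^N$ be continuous. Fix a compact set $B_0\subset A(0)$ and a closed set $B_1\subset A(1)$.

The class $\Omega$ now consists of all pairs with $x$ absolutely continuous, $u$ measurable, $g(\cdot,x(\cdot),u(\cdot))$ integrable, $x(0)\in B_0$, $x(1)\in B_1$, and

$$(t,x(t),u(t))\in S,\qquad x'(t)=f(t,x(t),u(t))\qquad\text{a.e.}$$

The cone $\Lambda$ is the nonnegative orthant of $\mathbb R^N$.

COROLLARY. *Suppose that $\Omega$ is nonempty and that property* (Q) *holds at almost every $t$. Suppose that $g_{j_0}\geqslant\Phi(|f|)$ on $S$ for one index $j_0$, where $\Phi$ is continuous on $[0,\infty)$ and $\Phi(\zeta)/\zeta\to+\infty$ as $\zeta\to+\infty$. For $j\neq j_0$, suppose that $g_j\geqslant\varphi_j(t)$ on $S$ with $\varphi_j\in L_1[0,1]$. Then $\Omega$ contains a $\Lambda$-Pareto optimum.*

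PROOF. Take $a=(1,\dots,1)$ and $\varphi_{j_0}=\min\Phi$. Let $X=X_0$ be the space of absolutely continuous functions, with $Mx=x$ and $Lx=x'$. Give it the topology of uniform convergence of $x$ together with weak $L_1$ convergence of $x'$. The class $\Omega$ is closed, because $B_0$ and $B_1$ are closed. Along a minimizing sequence for $aI$,

$$\int_0^1\Phi(|x_k'|)\,dt\leqslant aI[x_k,u_k]-\sum_{j\neq j_0}\int_0^1\varphi_j\,dt,$$

and the right side is bounded. By the growth of $\Phi$, the $x_k'$ are uniformly integrable. Since $x_k(0)\in B_0$, the theorems of Ascoli and Dunford–Pettis give a subsequence converging in $X$. Theorem 1, in the form of Remark 1, now applies. ∎
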